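# The Cost of Concave Approximation in Rate Control with Sigmoidal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much utility is lost when users with sigmoidal utilities run a rate control algorithm designed for concave ones. Each user independently replaces its utility by a random strictly concave surrogate, drawn without knowledge of the topology or the other users. Suppose that each peak rate is at most $1/B$ of every capacity on its route, that routes have at most $H$ links, and that no link is oversubscribed by more than a factor $K\ge4$. We show that a randomly rescaled concave envelope, tuned to these parameters, loses an expected fraction $O((\log(HB)\log^2K/B)^{1/4})$ of the optimum, for any number of users and links. For large $B$ and $B^2\le H\le\exp(B/\log^4B)$, we prove a matching lower bound for all surrogates, even with identical users. A loss of order $B^{-1/4}$ is already unavoidable for $H\ge B^{3/4}$. The optimal loss for short routes remains open.

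## I. Introduction

Price-based rate control maximizes the total utility of a network when all utilities are concave [2], [3]. Streaming services are better described by sigmoidal utilities, and Lee, Mazumdar, and Shroff [1] showed that these can make the standard algorithms oscillate. They proposed that users with persistently small net utility turn themselves off. This "self-regulating" algorithm is asymptotically optimal provided that the users who leave hold a vanishing share of the utility [1, Proposition 4].

A simpler approach is to replace each utility by a concave one and keep the existing algorithms. It is rejected in [1] because of an example. Eleven users, each needing 1 Mbps, share a 10 Mbps link. A common concave approximation gives each of them $10/11$ Mbps, and the total utility is zero. The example relies on symmetry, however, and [1, Section III-E] suggests random perturbation as a cure for a similar symmetric failure of self-regulation. We therefore ask how well concave approximation can do when users may randomize.

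The closest earlier result is that of Udell and Boyd [5]. They break ties at random among the optima of the concave envelope problem, and lose at most one user's nonconvexity per link. For identical users on $L$ links, each able to carry $B$ users, this is a relative loss of $O(L/B)$, which gives no information once $L$ exceeds $B$. Refined Shapley–Folkman estimates of the duality gap appear in [6]. Hande, Zhang, and Chiang [4] give conditions under which the unmodified algorithm reaches the optimum. Hsu *et al.* [7] show that generic valuations nearly remove ties for matroid-based preferences, and Milgrom and Watt [8] handle nonconvexity with price markups. Randomized rounding [9], [10] tolerates many links, but it turns users on and off after a fractional solution is known. To our knowledge, no earlier work gives a guarantee for surrogates that is independent of the number of links, or a lower bound for all randomized surrogates.

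We prove both, and for long routes they match. The optimal loss decays only as the fourth root of $B$, whereas the loss of rounding decays as the square root. If oversubscription is unlimited, the example of [1] essentially survives randomization: every rule obtains an arbitrarily small share of the optimum on some network with large links.

Section II defines the model. Section III states the results, Section IV discusses them, and Section V concludes. The proofs are in the Appendix.

## II. System Description and Basic Problem

There are $L$ links and $N$ users. Link $l$ has capacity $C_l>0$ and is used by a set $S(l)$ of users. User $i$ has peak rate $M_i$ and uses a nonempty set $T(i)$ of links. As in [1], these sets are arbitrary.

**Properties of the utility function:**

(U1) $U_i$ is nondecreasing on $[0,M_i]$, with $U_i(0)=0<U_i(M_i)$.

(U2) Its concave envelope $\hat U_i$ is continuous. For some $s_i\in[0,M_i]$, we have $\hat U_i(x)=\rho_ix$ on $[0,s_i]$ and $\hat U_i=U_i$ on $[s_i,M_i]$.

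This covers concave utilities ($s_i=0$), sigmoidal-like utilities, and step functions. The basic problem is

$$\text{(A)}\qquad \mathrm{OPT}=\sup\Big\{\sum_iU_i(x_i):\ \sum_{i\in S(l)}x_i\le C_l\text{ for all }l,\ \ 0\le x_i\le M_i\Big\}.$$

For integers $B\ge2$, $H\ge1$, and $K\ge4$, let $\mathcal N(B,H,K)$ be the class of networks in which

$$M_i\le C_l/B\ \text{ for }l\in T(i),\qquad |T(i)|\le H,\qquad \sum_{i\in S(l)}M_i\le KC_l .$$

*Definition 1:* A *surrogate rule* assigns to each utility function on $[0,M]$ a probability distribution over continuous, strictly concave functions on $[0,M]$. Each user $i$ independently draws $V_i$ from the distribution assigned to $U_i$. The allocation $x$ is the unique maximizer of $\sum_iV_i(x_i)$ under the constraints of (A).

A user thus commits to the demand curve

$$D_i(p)=\arg\max_{0\le x\le M_i}\{V_i(x)-px\},\qquad p\ge0,$$

which is continuous, nonincreasing, and tends to zero as $p\to\infty$. Write $\lambda_{T(i)}=\sum_{l\in T(i)}\lambda_l$. By Lagrangian duality, a feasible $x$ is the allocation if and only if there are prices $\lambda\ge0$ such that

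$$x_i=D_i(\lambda_{T(i)})\text{ for all }i,\quad\text{and every link with }\lambda_l>0\text{ is full.}\tag{1}$$

*Definition 2:* The *loss* of a rule on a network is $1-E[\sum_iU_i(x_i)]/\mathrm{OPT}$. We write $\varepsilon^*(B,H,K)$ for the infimum, over all rules, of the supremum of the loss over $\mathcal N(B,H,K)$.

In particular, a rule may be tuned to $B$, $H$, and $K$. Logarithms are natural, and all implicit constants are absolute.

## III. Rate Control with Concave Surrogates

### A. A Perturbed Envelope

Set

$$\gamma=6\sqrt{\log(HB)/B},\qquad \eta=\sqrt{\gamma/\log K}.$$

Let the $\xi_i$ be independent logistic variables, so that $\Pr(\xi_i>t)=1/(1+e^t)$. User $i$ adopts

$$V_i=e^{\eta\xi_i}F_i,\qquad F_i(x)=\hat U_i(x)+\gamma\,\frac{U_i(M_i)}{M_i}\Big(x-\frac{x^2}{2M_i}\Big).\tag{2}$$

Each $V_i$ is strongly concave, so the dual function has a Lipschitz gradient. For each draw, the price iteration of [3] therefore converges with a sufficiently small constant step size.

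We call user $i$ *stranded* if $0<x_i<s_i$. Only stranded users can obtain less than their envelope value.

*Proposition 1:* Suppose that $\gamma\log K\le1/16$. Under (2), every network in $\mathcal N(B,H,K)$ satisfies

$$E\sum_{i\text{ stranded}}V_i(x_i)=O\Big(\frac\gamma\eta+\eta\Big)\,E\sum_iV_i(x_i).$$

*Proof:* See Appendix A. ■

While a user is stranded, its route price must follow its private perturbation. We show that prices shared by many users cannot follow many independent perturbations. Counting exact fits through a covariance is an idea from Stein's method for degrees of freedom [11], used for quantile regression in [12].

*Proposition 2:* If $\gamma\log K\le1/16$, rule (2) has loss $O(\sqrt{\gamma\log K})$ on every network in $\mathcal N(B,H,K)$. Consequently, for all $B,H,K$,

$$\varepsilon^*(B,H,K)=O\left(\Big(\frac{\log(HB)\log^2K}{B}\Big)^{1/4}\right).$$

*Proof:* See Appendix B. ■

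### B. A Limit on Randomization

For the lower bounds, fix any utility $U$ on $[0,1]$ with

$$U(1)=1,\qquad U(x)\le x^3.\tag{3}$$

Examples are the unit step at $1$ and the smooth sigmoidal-like function $4x^6-3x^7$. A *test network* is a member of $\mathcal N(B,H,K)$ that has at most $H$ links in total and in which every user has utility $U$. Given a rule, let $\bar D(p)$ be the expected demand of such a user at price $p$.

An efficient rule must favor routes with $k$ congested links over routes with $k+1$. This forces its mean demand to fall steeply.

*Proposition 3:* Let $k$ be an integer with $1\le k\le H-1$. If a rule has loss at most $1/(5k)$ on every test network, then there is a $p_0>0$ with

$$\bar D(p_0)=1/3,\qquad \bar D\big((1+1/k)p_0\big)\le1/K.\tag{4}$$

*Proof:* See Appendix C. ■

### C. The Worst Case

Steep demand creates a different weakness. Consider many separate copies of the example in [1], each with capacity $d+\frac12$ for an integer $d$. Every copy wastes a constant amount of capacity, and by (4) their clearing prices are close to one another. We construct a network of *large* links whose route prices reproduce all these clearing prices exactly. It inherits the waste of the small links, although a better allocation could pool their leftover capacity.

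*Proposition 4:* There is an absolute constant $n_0$ such that, for $B,H\ge n_0$ and $K\ge4$, every surrogate rule has loss $\Omega(\beta)$ on some test network, where

$$\beta=\min\left\{1,\ \frac HB,\ \frac{\log K}{\log B},\ \Big(\frac{\log(2+H/B)\log^2K}{B}\Big)^{1/4}\right\}.$$

*Proof:* See Appendix D. ■

In particular, $\varepsilon^*=\Omega(B^{-1/4})$ for large $B$ and $H\ge B^{3/4}$.

*Corollary 1:* For large $B$, $B^2\le H\le\exp(B/\log^4B)$, and every $K\ge4$,

$$\varepsilon^*(B,H,K)=\Theta\left(\min\Big\{1,\ \Big(\frac{\log H\,\log^2K}{B}\Big)^{1/4}\Big\}\right).$$

*Proof:* In this range $H/B\ge1$, and both $\log(HB)$ and $\log(2+H/B)$ are $\Theta(\log H)$. Moreover,
$$(\log H\log^2K/B)^{1/4}\le\sqrt{\log K}/\log B\le\log K/\log B.$$
The result follows from Propositions 2 and 4. ■

### D. Unlimited Oversubscription

The last result concerns rules that must work without a bound on $K$.

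*Proposition 5:* Fix a surrogate rule, an integer $B\ge2$, and $\delta>0$. There is a network of $2B+1$ links, each of capacity $B$, in which all users have the unit step utility on $[0,1]$ and

$$E\sum_iU(x_i)\le\Big(\frac1{2B+1}+\delta\Big)\mathrm{OPT}.$$

*Proof:* See Appendix E. ■

## IV. Discussion

First, the results quantify the benefit of letting users turn off after prices have settled, as advocated in [1]. Consider standard rounding with alteration [9], [10], for $\gamma<1/2$. Scale an optimum of the envelope problem by $1-2\gamma$, and round each rate in $(0,s_i)$ to $0$ or $s_i$, independently and preserving its mean. Then turn off a user if the others load one of its links beyond $(1-\gamma)C_l$. The argument of Lemma 1 below gives loss $O(\gamma)$ for every $K$. For fixed $K$ in the range of Corollary 1, the best surrogate rule loses $\Theta(\sqrt\gamma)$.

Second, test networks have at most $H$ links in total. Hence, for $n_0\le L\le B^{3/4}$, no surrogate rule improves on the order $L/B$ that follows from [5]. For substantially larger $L$ and fixed $K$, Proposition 2 is the better bound.

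Third, knowing one's own hop count does not help. Adding private links of capacity $B$ to a test network gives every route exactly $H$ links and changes neither the allocation nor the optimum.

Finally, our lower bounds concern demand curves that are drawn independently and fixed in advance. They do not apply to history-dependent behavior, including the self-regulating algorithm itself.

## V. Conclusion

Random perturbation makes concave approximation asymptotically optimal whenever $B/(\log(HB)\log^2K)\to\infty$, with no assumption on the number of users or links. In the long-route range of Corollary 1, the resulting fourth-root rate is optimal among all surrogate rules, including its dependence on $H$ and $K$. When $H$ is much smaller than $B^{3/4}$, our bounds do not match, and the optimal loss remains open.

## Appendix

### A. Proof of Proposition 1

The hypothesis gives $1/B\le\gamma\le1/16$ and $\gamma\le\eta\le1/4$. Concavity gives $\hat U_i(x)\ge xU_i(M_i)/M_i$. Hence $F_i$ is strictly increasing and satisfies

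$$\hat U_i\le F_i\le(1+\gamma)\hat U_i,\qquad \rho_i\le F_i'\le(1+\gamma)\rho_i\ \text{ on }(0,s_i).\tag{5}$$

Define the net utility and the dual function by

$$NU_i(p)=\max_x\{V_i(x)-px\}\ge0,\qquad Q(\lambda)=\sum_iNU_i(\lambda_{T(i)})+\lambda\cdot C.$$

Let $\lambda^o$ be the minimizer of $Q$ over $\lambda\ge0$ with the least Euclidean norm. Put $p_i=\lambda^o_{T(i)}$ and $W=\sum_iV_i(x_i)$. Then $x_i=D_i(p_i)$ and $\lambda^o\cdot C\le Q(\lambda^o)=W$.

Let the deterministic vector $\lambda^*\ge0$ minimize $EQ$. Put $p_i^*=\lambda^*_{T(i)}$ and $y_i=D_i(p_i^*)$. The $y_i$ are independent. Since $NU_i'=-D_i$, optimality gives $\sum_{i\in S(l)}Ey_i\le C_l$, with equality if $\lambda_l^*>0$. Thus

$$\bar W:=EQ(\lambda^*)=\sum_iEV_i(y_i)\ge EW.$$

We need three lemmas.

*Lemma 1:* $EW\ge(1-3\gamma)\bar W$.

*Proof:* Give user $i$ the rate $y_i/(1+2\gamma)$ if $\sum_{j\in S(l)\setminus\{i\}}y_j\le(1+\gamma)C_l$ for all $l\in T(i)$, and zero otherwise. This is feasible because $M_i\le\gamma C_l$. The condition is independent of $\xi_i$. By the Chernoff bound, it fails with probability at most $He^{-\gamma^2B/3}\le\gamma$. Concavity of $V_i$ now gives $EW\ge\frac{1-\gamma}{1+2\gamma}\bar W$. ■

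*Lemma 2:* With the other perturbations fixed, $x_i$ and $p_i$ are nondecreasing in $\xi_i$.

*Proof:* Raise $w=e^{\eta\xi_i}$ to $\tilde w$, and mark the new quantities with tildes. Adding the two primal optimality inequalities gives $(\tilde w-w)(F_i(\tilde x_i)-F_i(x_i))\ge0$, so $\tilde x_i\ge x_i$.

Next, $\tilde Q(\lambda)-Q(\lambda)=h(\lambda_{T(i)})$, where $h'=D_i-\tilde D_i\le0$. Suppose that $\tilde p_i<p_i$. Then $Q(\tilde\lambda^o)\ge Q(\lambda^o)$ and $h(\tilde p_i)\ge h(p_i)$. Since $\tilde\lambda^o$ minimizes $\tilde Q$, both are equalities, and both vectors minimize both dual functions. The least-norm minimizer is unique, so $\tilde\lambda^o=\lambda^o$, a contradiction. ■

*Lemma 3:* Let $z_i\in[0,M_i]$ be independent, with $\sum_{i\in S(l)}Ez_i\le8C_l$ for all $l$. For any constants $a_i\ge0$,

$$E\sup_{\lambda\ge0}\Big[\sum_i\min\{\lambda_{T(i)},a_i\}(z_i-Ez_i)-2\gamma\,\lambda\cdot C\Big]\le\gamma\sum_ia_iEz_i .$$

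*Proof:* Let the $z_i'$ be independent copies, and put $\zeta_i=z_i-z_i'$. By Jensen's inequality, replacing $z_i-Ez_i$ by $\zeta_i$ does not decrease the left side.

We next use the Ledoux–Talagrand contraction argument, in the form given in [13]. Put $q_i=\min\{\lambda_{T(i)},a_i\}$ and $\tilde q_i=\sum_{l\in T(i)}\min\{\lambda_l,a_i\}$. Then $q_i=\min\{\tilde q_i,a_i\}$, so the increments of $q_i$ are at most those of $\tilde q_i$ in absolute value. Condition on everything except the uniform sign of $\zeta_i$, and let $f$ collect the other terms. Then

$$E\sup_\lambda(f+\zeta_iq_i)=\tfrac12\sup_{\lambda,\lambda'}\big[f(\lambda)+f(\lambda')+|\zeta_i|\,|q_i(\lambda)-q_i(\lambda')|\big].$$

We may therefore replace each $q_i$ by $\tilde q_i$ in turn without decreasing the expectation.

The expression now separates over the links. With $Z_l(u)=\sum_{i\in S(l):\,a_i>u}\zeta_i$, it equals

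$$\sum_l\int_0^{\lambda_l}(Z_l(u)-2\gamma C_l)\,du\ \le\ \sum_l\int_0^\infty(Z_l(u)-2\gamma C_l)^+du.$$

Since $\zeta_i\le z_i\le\gamma C_l$,

$$(Z_l(u)-2\gamma C_l)^+\le\sum_{i\in S(l):\,a_i>u}z_i\,\mathbf 1\{Z_l(u)-\zeta_i>\gamma C_l\}.$$

The sum $Z_l(u)-\zeta_i$ is independent of $z_i$. Its terms are centered and bounded by $C_l/B$, and its variance is at most $16C_l^2/B$. By Bernstein's inequality, it exceeds $\gamma C_l$ with probability at most $e^{-\gamma^2B/33}\le1/(HB)\le\gamma/H$. Take expectations, integrate over $u$, and use $|T(i)|\le H$. ■

We now prove the proposition. Let $\theta(t)=1/(1+e^t)$, and let $\phi=\theta(1-\theta)$ be the logistic density. Only users with $s_i>0$ can be stranded, and we set $z_i=a_i=0$ for the others. For a user with $s_i>0$, let $\tau_i$ be the least $\tau\ge0$ with $\rho_ie^{\eta(\tau+2)}\ge p_i^*$, and put

$$b_i=\rho_ie^{\eta\tau_i},\qquad a_i=2eb_i,\qquad z_i=s_i\mathbf 1\{\xi_i>\tau_i\}.$$

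If $\xi_i>\tau_i+2$, then (5) gives $y_i\ge s_i$ and $V_i(y_i)\ge b_is_i$. This event has probability at least $e^{-2}\theta(\tau_i)\ge\theta(\tau_i)/8$. Hence

$$Ez_i\le8Ey_i,\qquad \sum_ib_iEz_i\le8\bar W.\tag{6}$$

We bound the contribution of stranded users in three ranges of $\xi_i$.

*Low range: $\tau_i>0$ and $\xi_i\le\tau_i$.* Here $p_i^*=e^{2\eta}b_i$ and $V_i(x_i)\le e^\eta b_ix_i$. Therefore $p_i^*x_i-V_i(x_i)\ge\eta V_i(x_i)$. Feasibility of $x$ gives

$$Q(\lambda^*)-W\ge\sum_i\big[NU_i(p_i^*)-V_i(x_i)+p_i^*x_i\big].$$

Every bracket is nonnegative, and so is $NU_i$. By Lemma 1, this range contributes at most $3\gamma\bar W/\eta$.

*High range: $\xi_i>\tau_i+1/\eta$.* We have $\phi(t)\le e^{-t}$ and $\theta(\tau_i)\ge e^{-\tau_i}/2$. So user $i$ contributes at most

$$2\rho_is_i\int_{\tau_i+1/\eta}^\infty e^{(\eta-1)t}dt=O(e^{-1/\eta})\,b_iEz_i .$$

By (6), the total is $O(\eta)\bar W$.

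*Middle range: all remaining values.* Fix the other perturbations. Let $q(t)$ be the value of $\min\{p_i,a_i\}$ at $\xi_i=t$, and let $J$ be the set of $t$ in the middle range at which user $i$ is stranded. By Lemma 2, $q$ is nondecreasing and $J$ is an interval. On $J$ we have $p_i=V_i'(x_i)\le a_i$, so (5) gives

$$0\le q(t)-\rho_ie^{\eta t}\le e\gamma b_i\qquad(t\in J).\tag{7}$$

Let $E_i$ denote expectation over $\xi_i$. Hoeffding's covariance identity gives

$$E_i[q(\xi_i)(z_i-Ez_i)]=s_i\int\theta(\max\{t,\tau_i\})\big(1-\theta(\min\{t,\tau_i\})\big)\,dq(t)\ \ge\ \frac{s_i}2\int_J\phi\,dq .$$

The inequality holds because each $t\in J$ satisfies $t>\tau_i\ge0$ or $t\le\tau_i=0$.

Since $\phi$ is unimodal, each set $J_u=\{t\in J:\phi(t)>u\}$ is an interval. It is empty for $u\ge\theta(\tau_i)$. By (7),

$$\int_{J_u}dq\ge\eta\int_{J_u}\rho_ie^{\eta t}dt-e\gamma b_i .$$

Integrating over $0<u<\theta(\tau_i)$ and combining the last two displays, we get

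$$\eta s_i\int_J\rho_ie^{\eta t}\phi(t)\,dt\le2E_i[q(\xi_i)(z_i-Ez_i)]+e\gamma b_iEz_i .$$

The conditional contribution of user $i$ is at most $2/\eta$ times the left side. Average over the other perturbations and sum over $i$. Lemma 3, evaluated at $\lambda^o$, and (6) give

$$\sum_iE\big[\min\{p_i,a_i\}(z_i-Ez_i)\big]\le2\gamma EW+16e\gamma\bar W.$$

Thus the middle range contributes $O(\gamma/\eta)\bar W$. Finally, $\bar W\le2EW$ by Lemma 1. ■

### B. Proof of Proposition 2

Let $\hat W\ge\mathrm{OPT}$ be the maximum of $\sum_i\hat U_i$ under the constraints of (A). Since $Ee^{\eta\xi_i}\ge1$, we have $EW\ge\hat W$. The rates $M_i/K$ are feasible, so $\sum_iU_i(M_i)\le K\hat W$.

If user $i$ is not stranded, then $\hat U_i(x_i)=U_i(x_i)$, and (5) gives

$$V_i(x_i)\le(1+\gamma)\big[K^\eta U_i(x_i)+(e^{\eta\xi_i}-K^\eta)^+U_i(M_i)\big].$$

Also,

$$E(e^{\eta\xi_i}-K^\eta)^+\le\int_{\log K}^\infty\eta e^{(\eta-1)t}dt\le2\eta K^{\eta-1}.$$

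Summing over the users and applying Proposition 1 yields

$$\big(1-O(\gamma/\eta+\eta)\big)\hat W\le(1+\gamma)K^\eta\Big[E\sum_iU_i(x_i)+2\eta\hat W\Big].$$

The loss is therefore $O(\gamma/\eta+\eta\log K)=O(\sqrt{\gamma\log K})$. If $\gamma\log K>1/16$, the bound on $\varepsilon^*$ holds because no loss exceeds one. ■

### C. Proof of Proposition 3

A single user on a link of capacity $B$ has expected utility at most $\bar D(0)$, so $\bar D(0)\ge4/5$. As $\bar D$ is continuous and tends to zero, there is a $p_0>0$ with $\bar D(p_0)=1/3$. Put $p_1=(1+1/k)p_0$, and suppose that $\bar D(p_1)>1/K$.

For $n\ge B$, take $k+1$ links of capacity $kn$. For each link $j$, a class $j$ of $n$ users uses all links except $j$. A further $(K-1)kn$ *long* users use every link. This is a test network, and $\mathrm{OPT}\ge(k+1)n$.

With probability tending to one as $n\to\infty$, each class demands less than $n/2$ at price $p_0$, and the long users demand more than $kn/2$ at price $p_1$. Assume this event. Let $Y_j$ be the total rate of class $j$, let $Y=\sum_jY_j$, and let $Z$ be the total rate of the long users. Link $j$ carries $Z+Y-Y_j$.

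We claim that $Z\ge kn/2$. Otherwise, the prices in (1) have sum $\Lambda>p_1$, so some link is full. If link $i$ is the cheapest, class $i$ pays at least $k\Lambda/(k+1)>p_0$, so $Y_i<n/2$. If link $j$ is full, comparing its load with that of link $i$ gives $Y_j\le Y_i$. If it is not full, class $j$ pays $\Lambda>p_0$. Hence $Y_j<n/2$ for all $j$. Every load is then below $kn$, a contradiction.

Adding the capacity constraints gives $kY+(k+1)Z\le k(k+1)n$. The utility is therefore at most

$$Y+Z\le(k+1)n-Z/k\le(k+1)n-n/2.$$

The loss is at least $(1-o(1))/(2k+2)$, which exceeds $1/(5k)$ for large $n$. This contradicts the hypothesis. ■

### D. Proof of Proposition 4

We use the following consequence of a theorem of Litvak, Pajor, Rudelson, and Tomczak-Jaegermann [14], restated in [15, Theorem 1.2].

*Fact:* There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. For positive integers $G$ and $m\ge\kappa_1G$, there is a set $\mathcal A\subseteq\{-1,1\}^G$ with $|\mathcal A|\le2m$ whose convex hull contains every $v$ satisfying

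$$\|v\|_\infty\le\kappa_0,\qquad\|v\|_2^2\le\kappa_0^2\log(em/G).$$

We first show that a group of suitable size has a concentrated clearing price.

*Lemma 4:* Assume (4), let $d\ge1$ be an integer, and put $c=d+\frac12$. There are an integer $n\in[d+1,Kc]$, a price $P\in[p_0,(1+1/k)p_0]$, and an event, called *regularity*, such that a group of $n$ users has the following properties.

(a) It fails to be regular with probability at most $2K^{-\kappa_2d}$.

(b) If it is regular, it demands exactly $c$ at some price $p\in[p_0,(1+1/k)p_0]$.

(c) $E\big[(p/P-1)^2\mathbf 1\{\text{regular}\}\big]\le\kappa_3/(dk^2\log^2K)$.

Here $\kappa_2,\kappa_3>0$ are absolute constants.

*Proof:* Let $I=[\log3,\log K]$ and $\omega=|I|/3$. Since $K\ge4$, we have $\omega\ge(\log K)/15$. For $t\in I$, let $\pi(t)$ be the least $p\ge p_0$ with $\bar D(p)=e^{-t}$. By (4), $\pi$ is nondecreasing with values in $[p_0,(1+1/k)p_0]$.

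Put $\alpha=6p_0/(k\omega)$. We claim that some $t_0$ in the closed middle third of $I$ satisfies

$$\pi(t_0+h)-\pi(t_0-h)\le\alpha h\qquad(0<h\le\omega).\tag{8}$$

Otherwise, the middle third is covered by open intervals $(t-h,t+h)\subseteq I$ across which $\pi$ rises by more than $\alpha h$. Vitali's covering lemma, applied to a finite subcover, gives disjoint intervals of total length at least $\omega/3$. The total rise then exceeds $\alpha\omega/6=p_0/k$, which is impossible.

Set $P=\pi(t_0)$ and $n=\lfloor ce^{t_0}\rfloor$. Then $d+1\le n\le Kc$, and $\mu=ne^{-t_0}$ lies in $(c-\frac13,c]$. The demand $X(t)$ of the group at price $\pi(t)$ is a sum of independent $[0,1]$ variables, with mean $\mu e^{t_0-t}$. Let $\mathcal E_h$ be the event

$$X(t_0-h)>c>X(t_0+h).$$

If such a sum has mean $ce^u$, the Chernoff bound shows that it reaches or crosses $c$ with probability at most $\exp(-c(e^u-1-u))$. For $X(t_0+h)$ we have $u\le-h$. For $X(t_0-h)$ we have $u\ge h/2$ when $h\ge1/d$, because $\log(c/\mu)\le1/(3d)$. Hence

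$$\Pr(\mathcal E_h\text{ fails})\le2\exp\big(-d\min\{h,h^2\}/8\big)\qquad(0<h\le\omega).\tag{9}$$

For $h<1/d$, this holds because the right side exceeds one.

Define regularity to be $\mathcal E_\omega$. Then (9) gives (a), and continuity of demand gives (b). Take $p$ to be the least clearing price. On $\mathcal E_h$, both $p$ and $P$ lie between $\pi(t_0-h)$ and $\pi(t_0+h)$, so $|p-P|\le\alpha h$ by (8). Thus

$$E\big[(p-P)^2\mathbf 1\{\text{regular}\}\big]\le4\alpha^2\int_0^\infty he^{-d\min\{h,h^2\}/8}dh=O(\alpha^2/d).$$

Since $\alpha/P=O(1/(k\log K))$, (c) follows. ■

We now prove the proposition.

*Parameters.* Choose a large absolute constant $\Gamma$, and then choose $n_0$ large in terms of $\Gamma$. Put

$$d=\lceil\Gamma/\beta\rceil,\quad k=\min\{d,H-1\},\quad G=\lceil B/d\rceil,\quad m=\lfloor H/4\rfloor,\quad r=\log(2+H/B).$$

Since $1/\beta\le\max\{B/H,\log B,2B^{1/4}\}$, these choices ensure $d\le B/8$ and $k\ge3/\kappa_0$. Therefore

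$$8\le G\le2B/d\le2\min\{B,H\}/\Gamma .$$

It follows that $m\ge\kappa_1G$ and $\log(em/G)\ge r$.

Suppose that a rule has loss less than $1/(20d)$ on every test network. Proposition 3 gives (4). Take $c,n,P$ from Lemma 4, and take $\mathcal A$ from the Fact.

*The network.* There are two *banks*, each made of $G$ groups of $n$ users. For each $j\in\{1,2\}$ and $\sigma\in\mathcal A$ there is a link $(j,\sigma)$. It carries the groups $g$ of bank $j$ with $\sigma_g=1$, together with all groups of the other bank. Its capacity is $c$ times the number of groups it carries.

There are at most $4m\le H$ links, every capacity is at least $Gc\ge B$, and $n\le Kc$. So this is a test network.

*The optimum.* In each bank, serve $d+1$ users at full rate in $\lfloor G/3\rfloor$ of the groups, and $d$ users in each other group. Measure the load of a link against its allowance of $c$ per group. The complete bank has excess $\lfloor G/3\rfloor-G/2\le-G/6$, and the partial bank has excess at most $G/6$. The allocation is thus feasible. Since $G\ge8$,

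$$\mathrm{OPT}\ge2G(d+\tfrac14).\tag{10}$$

*The allocation of the rule.* We have $d\log K\ge\Gamma\log B$. By (a), all groups are regular except with probability at most $4GK^{-\kappa_2d}\le1/4$.

When they are regular, let $p_{j,g}$ be their clearing prices, and put $v^j_g=3(p_{j,g}/P-1)$. Otherwise put $v^j=0$. By (b), $\|v^j\|_\infty\le3/k\le\kappa_0$. By (c),

$$E\big[\|v^1\|_2^2+\|v^2\|_2^2\big]\le\frac{36\kappa_3B}{d^2k^2\log^2K}\le\frac{\kappa_0^2r}4 .$$

The last inequality holds for large $\Gamma$. Indeed, if $k=d$, then $d^4\ge\Gamma^4B/(r\log^2K)$, and if $k=H-1$, then $dk\ge\Gamma B/2$.

By Markov's inequality and the Fact, with probability at least $1/2$ all groups are regular and there are convex combinations $v^j=\sum_{\sigma\in\mathcal A}\nu^j_\sigma\sigma$ for $j=1,2$. On this event, give link $(j,\sigma)$ the price $\frac23P\nu^j_\sigma$. Group $g$ of bank $j$ then pays

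$$\frac{2P}3+\frac{2P}3\sum_\sigma\nu^j_\sigma\frac{1+\sigma_g}2=P\Big(1+\frac{v^j_g}3\Big)=p_{j,g}.$$

Every group demands exactly $c$, and every link is full. By (1), this is the allocation of the rule.

*The loss.* By (3), $x-U(x)\ge x(1-x)(1+x)\ge\frac34\min\{x,1-x\}$. The rates in a group sum to the half-integer $c$, so their distances to the nearest integers sum to at least $1/2$. Each group therefore has utility at most $c-\frac38=d+\frac18$.

The utility never exceeds $\mathrm{OPT}$, so (10) shows that the loss is at least

$$\frac12\cdot\frac{1/8}{d+1/4}\ge\frac1{20d}.$$

This contradicts our supposition. Hence some test network has loss at least $1/(20d)\ge\beta/(40\Gamma)$. ■

### E. Proof of Proposition 5

Let $G=2B+1$. All limits are taken as $n\to\infty$.

*Case 1: $\bar D(p)>0$ for all $p$.* Put $B$ one-link users on each of the $G$ links, and add $n$ long users that use every link. Then $\mathrm{OPT}=GB$.

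At any fixed price, the demand of the long users tends to infinity. Their route price, and hence the largest link price, therefore tends to infinity in probability. With probability tending to one, the most expensive link is full and its $B$ one-link users demand less than one unit in total. The long users then occupy more than $B-1$ units of every link. No one-link user reaches rate one, so the utility is at most $B=\mathrm{OPT}/G$.

*Case 2: $\bar D$ has a zero.* Let $\bar p$ be its least zero. If $\bar p=0$, all rates vanish almost surely, and the network of Case 1 suffices.

Otherwise, take $G$ groups of $n$ users, and let link $g$ carry every group except group $g$. The demand of a group tends to infinity at each price below $\bar p$, and is almost surely zero at $\bar p$. With probability tending to one, each group $g$ therefore demands exactly $1/2$ at some price $p_g$, and $p_g\to\bar p$ in probability. Set

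$$\lambda_g=\frac1{G-1}\sum_hp_h-p_g .$$

These prices converge in probability to $\bar p/(G-1)>0$. Group $g$ pays $\sum_{h\ne g}\lambda_h=p_g$, and each link carries $(G-1)/2=B$. By (1), with probability tending to one no rate exceeds $1/2$, and the utility is zero.

In both cases the utility never exceeds $\mathrm{OPT}$, so the claim holds for large $n$. ■
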